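# Lower Bounds for Network Simplex Pivots in Algebraic Decision Trees

Claude

*Autonomous unpublished manuscript*

We prove unconditional lower bounds on the work per pivot of the network simplex algorithm. They hold for algebraic decision trees in which a test may involve all arcs used so far and at most $r$ others. This model allows unlimited memory and preprocessing, takes arbitrary real inputs, and contains Eppstein's clustering algorithms. For generalized flow with Dantzig's rule, $\Omega(m^{2/3})$ tests per pivot are needed when $r\le5$, matching Eppstein's exponent, and $m^{1/2-o(1)}$ are needed whenever $r=m^{o(1)}$. For minimum-cost flow with the greedy rule, $\Omega(m)$ tests are needed when $r\le3$, while for $r=4$ the answer is $m^{2/3}$ up to logarithmic factors. This reveals a gap in Eppstein's greedy algorithm, which we repair. For greedy generalized flow, $\Omega(m)$ tests are needed when $r\le4$, which rules out the method he proposed for that problem. We also match his $O(\sqrt m)$ bounds for $r\le3$.

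**Keywords:** network simplex; generalized flow; pivot rules; decision trees; lower bounds

## 1. INTRODUCTION

Lower bounds for the network simplex algorithm have concentrated on the number of pivots. There are networks that force exponentially many, and even networks whose pivots solve NP-hard problems [5]. Our subject is the work needed to choose each pivot.

Eppstein [8] showed that one need not inspect all $m$ arcs. Using Frederickson's tree clustering [11], he obtained $O(\sqrt m)$ time per pivot for Dantzig's rule and for the dual method. By adding convex hulls, he gave bounds of $O(m^{2/3}\log m)$ for generalized flow and for the greedy rule, or $O(\sqrt m\log m)$ on planar networks. He ended by sketching how orthogonal range searching and three-dimensional hulls might give the exponent $2/3$ for greedy generalized flow. We ask whether these exponents can be lowered and whether the sketch can be completed. We know of no earlier lower bounds for these problems.

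Polynomial lower bounds for dynamic problems usually rest on hardness hypotheses (see, e.g., [12]). Two standard ones, the APSP and 3SUM hypotheses, have recently been refuted [3]. We use no hypothesis, and instead restrict how an algorithm accesses its numerical input.

### 1.1. Pivoting Algorithms and Their Width

We follow the formulation of Ahuja et al. [1], with parallel arcs allowed. Vertices have supplies and arcs have costs and capacities. In *generalized flow*, an arc also multiplies the flow through it by a positive factor. A basis $(T,L,U)$ partitions the arcs into basic, empty, and saturated ones. A nonbasic arc is *eligible* if its reduced cost violates the optimality condition.

*Dantzig's rule* chooses an arc with the largest violation. The *greedy rule* chooses an arc with the largest *improvement*, which is its violation times the amount of flow that its pivot would move. A pivot may take the entering arc directly from $L$ to $U$.

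Call an arc *exposed* once it has belonged to $T$ or $U$. The current flows and vertex potentials are rational functions of the supplies and the data of exposed arcs.

**Definition 1.** *Fix a graph and an initial basis. An algorithm of* width $r$ *is a finite tree whose nodes make pivots, make tests, or halt. A test branches on the sign of a real polynomial in the supplies, the data of the exposed arcs, and the data of at most $r$ other arcs. We say that it* examines *those other arcs.*

The algorithm must pivot according to the given rule and halt at an optimal basis, whenever the initial basis is feasible and an optimum exists. (For the dual method, read "dual feasible.") We allow randomization: an algorithm may be a distribution over finitely many trees that is correct on each input with probability at least $2/3$. Degrees and coefficients are unrestricted, and only tests are counted.

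Comparing two reduced costs is a test of width 2, and the $O(\sqrt m)$ algorithms of [8] have width 2. Now suppose that each nonbasic arc is mapped to a point, with coordinates depending on that arc and on exposed arcs. Priority queues and orthogonal range trees on these points have width 2. Planar convex hulls, built by orientation tests, have width 3. Three-dimensional hulls and their search hierarchies [6] have width 4. Thus the greedy algorithm of [8] has width 3, while its generalized flow algorithm and its closing sketch have width 4.

The model and the use of widely separated scales follow Erickson's lower bounds for sparse linear decision trees [10], which Ailon and Chazelle extended [2]. The closest results on networks are shortest path lower bounds for path comparisons [14] and relaxations [4, 9]. In particular, Atalig et al. [4] use vertex potentials as a mask that makes comparisons uninformative. Our masks are renewed by the simplex algorithm's own pivots. Our three-index examples resemble in layout the reductions that give the exponent $2/3$ in [12].

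### 1.2. New Results

We say that algorithms of a given width *need $\Omega(f)$ tests per pivot* if the following holds. For every large $m$, there is a graph with $\Theta(m)$ arcs, with an initial basis, on which each such algorithm has a hard input. On that input the rule reaches the optimum in $\Theta(m)$ pivots, and the expected number of tests after the first pivot is $\Omega(mf)$. So preprocessing is free, and the bounds concern complete runs with no outside updates.

| Problem | Time per pivot | Tests per pivot needed |
|---|---|---|
| Dantzig's rule; dual method | $O(\sqrt m)$, width 2 [8] | $\Omega(\sqrt m)$ for $r\le3$ |
| Generalized flow, Dantzig's rule | $O(m^{2/3}\log m)$, width 4 [8] | $\Omega(m^{2/3})$ for $r\le5$; $\Omega(\sqrt m/r^{5/2})$ for $r\le m^{1/8}$ |
| Greedy rule | $O(m^{2/3}\log^4m)$, width 4 (Theorem 7) | $\Omega(m)$ for $r\le3$; $\Omega(m^{2/3})$ for $r\le4$; $\Omega(m^{1/3}/r^{7/3})$ for $r\le m^{1/8}$ |
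| Generalized flow, greedy rule | exponent $2/3$ suggested, width 4 [8] | $\Omega(m)$ for $r\le4$ |

The bound for the dual method holds for every choice of leaving arc. The planar exponents $1/2$ are also optimal, at the same widths as the exponents $2/3$. Both linear lower bounds hold on planar networks.

The main results are those of Sections 6 and 7; the earlier sections introduce the method on simpler networks. Lower bounds for sparse decision trees can be fragile: for $k$-SUM, doubling the sparsity reduces the complexity to nearly linear [13]. Our bounds for generalized flow and the greedy rule stay polynomial even when the width is a small power of $m$.

The hard inputs contain numbers of very different magnitudes. We make no claim about algorithms that exploit small integer data.

## 2. MASKING

Each example is a family $N(\varepsilon)$ of inputs for one graph and initial basis. Its data are rational functions of parameters $\varepsilon_1,\dots,\varepsilon_J$.

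Given an algorithm, substitute these functions into its tests. This gives finitely many rational functions. Let the integer $\Gamma\ge2$ exceed the degrees of their numerators and denominators, and set
$$\varepsilon_j=\delta^{\Gamma^j}\quad(j\le J+1),\qquad \eta_j=\sqrt{\varepsilon_j\varepsilon_{j+1}}\quad(j\le J).$$
All statements below are for sufficiently small $\delta>0$. With the graph fixed and $\delta\to0$, we write $x\ll y$ if $x/y\to0$, and $x\lesssim y$ if $|x|/y$ stays bounded. Thus $\varepsilon_{j+1}\ll\eta_j\ll\varepsilon_j$.

**Lemma 1.** *Each test has the same outcome on all inputs $N(\varepsilon')$ with $\varepsilon_j/2\le\varepsilon_j'\le2\varepsilon_j$ for all $j$.*

**Proof.** In this box, a monomial with exponents $a_j$ is within a constant factor of $\delta^{\sum a_j\Gamma^j}$. Since $a_j<\Gamma$, distinct monomials give distinct powers of $\delta$. So in each nonzero numerator or denominator, one monomial dominates throughout the box and fixes the sign. ∎

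On $N(\varepsilon)$, the pivot rule will permit only one sequence of pivots, the *script*. A large set of *idle* arcs will stay in $L$ throughout the script. We show that they must nevertheless be examined repeatedly. For an idle arc $e$, let $N_{e,\ell}$ be $N(\varepsilon)$ with the cost of $e$ lowered by $\eta_\ell$.

**Definition 2.** *The idle arc $e$ is* masked at level $\ell$ through pivot $p$ *if the following holds for every set $Q$ of at most $r$ arcs containing $e$. By changing $\varepsilon_1,\dots,\varepsilon_\ell$ by amounts $\lesssim\eta_\ell$, we can obtain an input $N(\varepsilon')$ that agrees with $N_{e,\ell}$ on the supplies, on $Q$, and on all arcs exposed after $p$ pivots of the script.*

**Lemma 2.** *Suppose that $e$ is masked at level $\ell$ through pivot $p$. Suppose also that $N_{e,\ell}$ is a valid input on which the rule does not permit the first $p'>p$ pivots of the script. Then with probability at least $1/3$, the algorithm on $N(\varepsilon)$ follows the script and examines $e$ between pivots $p$ and $p'$.*

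**Proof.** With probability at least $1/3$, the chosen tree is correct on both inputs. Suppose that such a tree does not examine $e$ between the two pivots.

A test that does not examine $e$ has the same outcome on both inputs. Consider a test before pivot $p$ that examines a set $Q$ containing $e$. Its outcome on $N_{e,\ell}$ equals its outcome on the input $N(\varepsilon')$ of Definition 2. By Lemma 1, this equals its outcome on $N(\varepsilon)$. So the tree makes the first $p'$ pivots of the script on $N_{e,\ell}$, a contradiction. ∎

In our primal examples, the idle arcs have finite capacity, so $N_{e,\ell}$ is always valid.

## 3. DANTZIG'S RULE

Take a root and two sets $A$ and $B$ of $k$ vertices each. Each vertex of $A$ demands one unit, and each vertex of $B$ supplies one. Join the root to each $d\in A\cup B$ by its own path of $R$ *old arcs* of cost zero, directed away from the root if $d\in A$ and toward it if $d\in B$. These form the initial tree. Here and in later sections, all other arcs start in $L$, and unspecified capacities are infinite.

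Parallel to the $i$th old arc on the path of $d$, add a *new arc* of cost $-\varepsilon_{i,d}$. Order the parameters lexicographically by $(i,d)$, and call those with first index $i$ *round $i$*. Let $X_d=\sum_i\varepsilon_{i,d}$. For each $a\in A$ and $b\in B$, add an idle arc $(a,b)$ of capacity 1 and cost $X_a+X_b$.

An unused new arc always has reduced cost $-\varepsilon_{i,d}$. Its pivot replaces the parallel old arc, which never becomes eligible. The reduced cost of $(a,b)$ is the sum of the parameters of the unused new arcs on the paths of $a$ and $b$, so it is nonnegative. The script therefore enters the $2kR$ new arcs in order and stops.

**Theorem 1.** *Algorithms of width at most 3 for Dantzig's rule in minimum-cost flow need $\Omega(\sqrt m)$ tests per pivot.*

**Proof.** Let $i+4\le R$, let $\varepsilon_\ell$ be the last parameter of round $i+3$, and put $\eta=\eta_\ell$. We claim that each idle arc $e=(a,b)$ is masked at level $\ell$ through round $i$.

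The idle arcs in $Q$ form a forest, since a simple bipartite graph has no cycle of length at most 3. Delete $e$ from this forest. In the component containing $a$, put $w_d=-1$ for $d\in A$ and $w_d=1$ for $d\in B$. Put $w_d=0$ elsewhere. The sum of $w$ over the two endpoints is then $-1$ for $e$ and $0$ for the other idle arcs in $Q$. Some round $j\in\{i+1,i+2,i+3\}$ has no new arc in $Q$. Adding $\eta w_d$ to each $\varepsilon_{j,d}$ proves the claim.

After round $i+3$, the violation of $e$ in $N_{e,\ell}$ exceeds $\eta/2$, while that of the next scripted arc is $\ll\eta$. So Lemma 2 applies between the last pivot of round $i$ and the first of round $i+4$. These intervals are disjoint for $i=1,5,9,\dots$, and each contains at least $k^2/9$ tests in expectation. This gives $\Omega(k^2R)$ tests for $R\ge5$. Take $R=k$. ∎

Smaller values of $R$ give the same bound per pivot on denser graphs.¹

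## 4. CANDIDATE LIST RULE

In the candidate list rule as formulated in [8], a major cycle selects $q$ nonbasic arcs, and the minor cycles apply Dantzig's rule to them. Eppstein's bound is $O(\sqrt q)$ per minor cycle.

**Theorem 2.** *There are networks and lists of $\Theta(q)$ nonbasic arcs on which algorithms of width at most 3 need $\Omega(\sqrt q)$ tests per minor cycle.*

**Proof.** Use the network of Theorem 1 with $R=k=\lceil\sqrt q\,\rceil$, and list all new and idle arcs. One major cycle performs the whole script, and the same proof applies. ∎

## 5. DUAL NETWORK SIMPLEX

A dual pivot removes an infeasible tree arc. Among the arcs that can carry its excess across the resulting cut, one of least reduced cost enters. We build a shortest path instance in which only one arc is ever infeasible, so that all dual rules behave alike.

One unit is to be sent from $s$ to $t$. For each $d\in A\cup B$, take a *ladder* with vertices $v_0,\dots,v_{2R+1}$, where $v_{2R+1}=d$. Let $(v_0,v_1)=(t,s)$ if $d\in A$, and $(v_0,v_1)=(s,t)$ if $d\in B$. The ladders share no other vertices. A vertex is *left* if its index has the same parity as that of $s$, and *right* otherwise.

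- *Rung* $j$, for $0\le j\le2R$, joins $v_j$ and $v_{j+1}$. It is directed from right to left and has cost zero. Rung 0 is a single arc $(t,s)$ shared by all ladders. The rungs form the initial tree.
- *Rail* $j$, for $1\le j\le2R$, joins $v_{j-1}$ and $v_{j+1}$. It is directed toward the larger index if its ends are left, and toward the smaller index if they are right.

The script has $R$ rounds. Each round visits every ladder once and enters its next two rails in succession. This makes $P=4kR$ pivots. Take parameters $\varepsilon_1,\dots,\varepsilon_{P+2}$, and let $\lambda_p=\varepsilon_1+\dots+\varepsilon_p$.

The rail scheduled for pivot $p$ costs $\lambda_p-\lambda_{p^-}$, where $p^-$ is the previous pivot on the same ladder, or 0 if there is none. A final arc $(s,t)$ costs $\lambda_{P+1}$. Let $Y_d$ be the sum of $\varepsilon_p$ over the second pivots of all visits to $d$. For $a\in A$ and $b\in B$, add an idle arc $(a,b)$ of cost $\lambda_{P+2}-Y_a-Y_b$.

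**Theorem 3.** *For every rule for choosing the leaving arc, dual network simplex algorithms of width at most 3 need $\Omega(\sqrt m)$ tests per pivot.*

**Proof.** We first verify the script by induction. Just after rail $j$ of a ladder enters, the tree path from $s$ to $t$ follows left rails forward, rung $j$ backward, and right rails forward. So rung $j$ is the only infeasible arc. Initially the same is true of rung 0.

Removing the infeasible arc leaves a left component containing $s$ and a right component containing $t$. In any ladder in which $j$ rails have entered, each of $v_0,\dots,v_{j+1}$ now lies in the component of its own side. All later vertices lie with $v_{j+1}$.

The candidates to enter at pivot $p$ are the arcs from the left component to the right one. These are the next rail of each ladder, the final arc, and the idle arcs $(a,b)$ for which $p$ is not the second pivot of a visit to $a$ or $b$. Only removed rungs cross in the other direction.

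Suppose that each earlier pivot $p'$ lowered the reduced costs of its candidates by $\varepsilon_{p'}$. A candidate scheduled for pivot $q\ge p$ then has reduced cost $\lambda_q-\lambda_{p-1}$. An idle arc has reduced cost $\varepsilon_{P+2}$ plus the sum of $\varepsilon_q$ over the remaining pivots $q$ at which it is a candidate. So the scheduled arc is the unique minimum, with value $\varepsilon_p$. The final arc enters at pivot $P+1$, and the flow is then optimal.

Now choose $i$, $\ell$, $w$, and the round $j$ missed by $Q$ as in Theorem 1. In the visit to $d$ in round $j$, add $\eta w_d$ to the first parameter and subtract it from the second. This changes $Y_d$ by $-\eta w_d$. Apart from idle arcs, it affects only the two rails of that visit. So $e$ is masked through round $i$.

In $N_{e,\ell}$ the initial basis is dual feasible, since $e$ costs at least $\varepsilon_1-\eta$. After round $i+3$, however, the reduced cost of $e$ is negative, which the dual method does not permit. Apply Lemma 2 and count as before. ∎

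## 6. GENERALIZED FLOW

To pass the exponent $1/2$, we bring $k$ different classes of idle arcs close to eligibility in each round. Potentials must now move by large amounts, and no few arcs may reveal where they will stop. We first describe a schedule with this property, which we use again in Section 7. Assume $r\ge2$.

A *dial* is a quantity, initially zero, such that raising it never makes an idle arc more attractive. A *link* is a gadget that *fires* once, raising or lowering one dial by an amount called its *size*. Each link has its own parameter $\sigma$, which will control when it fires.

Let $\varphi$ be a vector of parameters. Each idle arc $e$ has a cost $f_e(\varphi)$, rational and defined at 0, and its other data are constants. A *setting* is an affine function of $\varphi$ that gives values to all dials. Given settings $D_1,\dots,D_h$, round $i$ takes the dials through
$$D_1(\varphi+\psi_i),\ \dots,\ D_h(\varphi+\psi_i),$$
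where $\psi_i$ is another vector of parameters. Let $M>0$ be a constant such that all entries of all $D_c(0)$ have absolute value at most $M/5$.

In passing from one setting to the next, each dial that changes gets a *group* of $r$ links. Of these, $r-1$ raise it, each by $M+\zeta$ for a separate parameter $\zeta$. The last lowers it to the required value. All sizes therefore lie between $M/2$ and $rM$.

The raising links of all these groups fire before the lowering links. So at every moment, the dials are coordinatewise at least the previous setting or at least the next one. It thus suffices to check that idle arcs are unattractive at the start and at the settings.

We order the parameters as follows: $\varphi$, all the $\zeta$'s, $\psi_1$, the $\sigma$'s of round 1 in firing order, $\psi_2$, the $\sigma$'s of round 2, and so on.

**Lemma 3.** *Let $F$ be a family of rational functions of $\varphi$, defined at 0 and including the costs $f_e$. Suppose that any $r$ or fewer of their gradients at 0 are linearly independent. Let $\varepsilon_\ell$ be the last parameter of round $i$, and put $\eta=\eta_\ell$. Choose an idle arc $e$, at most $r-1$ other members of $F$, and at most $r-1$ links. Then changes $\lesssim\eta$ in $\varphi$, the $\zeta$'s, and $\psi_1,\dots,\psi_i$ can lower $f_e$ by $\eta$ while preserving the other chosen functions, the sizes of the chosen links, and all sizes in rounds $1,\dots,i$.*

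**Proof.** The map formed by $f_e$ and the other chosen functions has a surjective derivative at 0. By the implicit function theorem, some change $\Delta\lesssim\eta$ in $\varphi$ has the required effect on them. Subtract $\Delta$ from each of $\psi_1,\dots,\psi_i$. This preserves all settings and sizes through round $i$.

In each later group, the required net movement changes by some amount $\lesssim\eta$. If the lowering link was not chosen, let it absorb the change. Otherwise some raising link was not chosen, and we add the change to its $\zeta$. ∎

We now realize the schedule by a generalized flow network. The basis is a spanning tree together with a loop of cost zero and multiplier 2 at a root $o$. The reduced cost of an arc $(u,v)$ with multiplier $\mu$ is its cost plus $y(u)-\mu y(v)$, where the potentials $y$ make this zero on basic arcs. In particular, $y(o)=0$.

A link from $u$ to $v$ has two inner vertices $u'$ and $v'$ and three basic arcs of cost zero:

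- an arc $(u,u')$ with multiplier $1/\sigma$;
- an *old arc* between $u'$ and $v'$, with multiplier 1;
- an arc $(v',v)$ with multiplier $\sigma$.

If the size of the link is $\theta$, a *new arc* parallel to the old one has multiplier 1 and cost $-\sigma\theta$. We choose the supplies so that every initial basic arc carries one unit. They depend only on the $\sigma$'s.

The new arc has reduced cost $-\sigma\theta$ until it enters. Its pivot replaces the old arc, which never becomes eligible, and changes no other flow. Before this pivot $y(v)=y(u)$. Afterward $y(v)=y(u)-\theta$ if the pair is directed from $u'$ to $v'$, and $y(v)=y(u)+\theta$ otherwise. A path of links therefore implements a dial. Dantzig's rule fires the links in the order of their $\sigma$'s.

Take two further vertices $g$ and $g'$, and sets $A$ and $B$ of $k$ vertices each. Place a dial $\alpha$ between $o$ and $g$, and a dial $\beta$ between $o$ and $g'$. Place dials $x_a$ between $g$ and each $a\in A$, and dials $x_b$ between $g'$ and each $b\in B$. Choose signs so that
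$$y(a)=\alpha+x_a,\qquad y(b)=-\beta-x_b.$$
For each *class* $c\in C=\{1,\dots,k\}$, setting $c$ is
$$x_a=\varphi_a,\qquad x_b=\varphi_b,\qquad \alpha=c^2+\varphi_c,\qquad \beta=-2c+\varphi_c'.$$
After the first setting of a round, only $\alpha$ and $\beta$ move. So a round has $\Theta(kr)$ links.

Let $E\subseteq A\times B\times C$. Each $e=(a,b,c)\in E$ is an idle arc from $a$ to $b$. It has capacity 1, a multiplier $\mu_e$ within $1/4$ of $c$, and cost
$$f_e=-(c^2+\varphi_c+\varphi_a)-\mu_e(-2c+\varphi_c'+\varphi_b).$$
The multipliers are generic constants: they avoid the zeros of finitely many nonzero polynomials, which arise below.

**Theorem 4.** *Algorithms of width $r$ for Dantzig's rule in generalized flow need*

*(a) $\Omega(m^{2/3})$ tests per pivot if $r\le5$;*

*(b) $\Omega(\sqrt m)$ tests per pivot on planar networks if $r\le5$;*

*(c) $\Omega(\sqrt m/r^{5/2})$ tests per pivot if $r\le m^{1/8}$.*

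**Proof.** At a setting $c^*\ne c$, the reduced cost of $e=(a,b,c)$ tends, as $\delta\to0$, to
$$(c^*-\mu_e)^2-(c-\mu_e)^2\ge1/2.$$
The case $c^*=0$ covers the initial basis. At setting $c$ in round $i$, the reduced cost is a positive combination of four entries of $\psi_i$. So no idle arc is ever eligible, and the script fires the links in order and stops.

Suppose that any $r$ of the gradients of the $f_e$ are independent. The size of a link appears only in its new arc. By Lemma 3, each idle arc $e$ is therefore masked through round $i$, at the level $\ell$ of that round's last parameter.

In $N_{e,\ell}$, the violation of $e$ at its own setting in round $i+1$ exceeds $\eta/2$. That of the next link is $\ll\eta$. So Lemma 2 applies between the last pivot of round $i$ and the first of round $i+2$. Summing over odd $i\le R-2$ gives $\Omega(R|E|/r)$ tests.

With $R=\lfloor|E|/(kr)\rfloor$, there are $\Theta(|E|)$ arcs and pivots, and the number of tests per pivot is
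$$\Omega\bigl(|E|/(kr^2)\bigr).\tag{1}$$

It remains to choose $E$. Up to sign, the linear part of $f_e$ is
$$(\varphi_a+\varphi_c)+\mu_e(\varphi_b+\varphi_c').\tag{2}$$

(a) Take $r=5$ and all $k^3$ triples. Suppose that a minimal dependent set has at most five members. Each $a$ or $b$ that occurs in it occurs at least twice. Each $c$ that occurs does so at least three times, because $(1,\mu)$ and $(1,\mu')$ are independent for $\mu\ne\mu'$.

So only one class occurs. The set is then a simple bipartite graph with minimum degree at least 2 and at most five edges, which must be a 4-cycle. A dependence on this cycle requires $\mu_{abc}\mu_{a'b'c}=\mu_{ab'c}\mu_{a'bc}$, and this fails generically. Now (1) is $\Omega(k^2)=\Omega(m^{2/3})$.

(b) Keep only one vertex of $B$. Apart from the loop, the network is then series-parallel. Here $|E|=k^2$, and (1) is $\Omega(k)$.

(c) Call the elements of $A$, $B$, and $C$ *symbols*. Let $Z$ be a set of triples in which every nonempty subset $Y$ uses more than $|Y|$ symbols. We claim that the forms (2) of $Z$ are generically independent.

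Let $\operatorname{rk}_1$ and $\operatorname{rk}_2$ be the ranks in the graphic matroids that represent $(a,b,c)$ by the edge $ac$ and by the edge $bc$. The sum $\operatorname{rk}_1(Y)+\operatorname{rk}_2(Y)$ is at least the rank of the graph containing both edges of every triple in $Y$. Each component of that graph has more vertices than triples, so this rank is at least $|Y|$.

The matroid partition theorem [7] states that if $|Y|\le\operatorname{rk}_1(Y)+\operatorname{rk}_2(Y)$ for all $Y\subseteq Z$, then $Z$ splits into sets $Z_1$ and $Z_2$ that are independent in the respective matroids. The forms $\varphi_a+\varphi_c$ of the forest $Z_1$ have a nonzero minor of order $|Z_1|$. Likewise, the forms $\varphi_b+\varphi_c'$ of $Z_2$ have one of order $|Z_2|$. Take the minor of (2) on the union of their columns. By Laplace expansion, its coefficient of $\prod_{e\in Z_2}\mu_e$ is, up to sign, the product of these two minors. This proves the claim.

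Now keep each triple independently with probability $\pi=1/(45kr)$. For $j\le r$, the expected number of sets of $j$ kept triples on at most $j$ symbols is at most
$$\binom{3k}{j}\binom{j^3}{j}\pi^j\le(3\mathrm e^2kj\pi)^j\le2^{-j}.$$
Delete one triple from each such set. For some outcome, at least $k^2/(45r)-1$ triples remain, and by the claim any $r$ of them are independent. So we can have $|E|=m$ with $k=\Theta(\sqrt{mr})$, and (1) gives the result. ∎

The proofs of Theorems 1 and 4 compare only violations whose ratios tend to infinity. They therefore also hold for rules that merely approximate the largest violation, within any factor depending only on $m$.

## 7. GREEDY PIVOT RULE

For the greedy rule, we keep the schedule of Section 6 and change the links. Add a coordinate $\varphi_0$ to $\varphi$, and give each link the *priority*
$$\tau=1+\varphi_0+\sigma.$$
Links will offer improvements just above $1+\varphi_0$, and idle arcs will offer improvements just below it. Put $M=1/(8r)$, so that all sizes $\theta$ lie between $M/2$ and $1/8$. There are two kinds of dial.

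A *cost dial* is a path of links with three arcs each:

- a basic *old arc*, with cost zero and flow 2;
- a parallel *new arc*, with cost $-\theta$;
- an antiparallel *timer*, with capacity $4/M$ and cost $-\tau M/4$.

At first the timer has improvement $\tau$, and the new arc has improvement $2\theta\le1/4$. A pivot on the timer saturates it and adds $4/M$ to the flow on the old arc. The new arc then has improvement greater than 2, and its pivot replaces the old arc. After that, none of the three is eligible.

Firing the link lowers the cost of crossing it by $\theta$ in the direction of the old arc, and raises it by $\theta$ in the other direction. The value of the dial is the cost of crossing the whole path in a specified direction. Its basic arcs always have residual capacity at least 2 both ways.

The *flow dial* $\beta$ uses a *spine*, which is a directed path $v_0,\dots,v_n$ of basic arcs with cost zero. Each carries flow $1+\beta$. The $j$th has capacity $1+\rho_j$, for constants
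$$1\ge\rho_1>\dots>\rho_n>3/4.$$
A link of this dial is a single arc of capacity $\theta$ and cost $-\tau/\theta$. It runs from $v_n$ to $v_0$ to raise $\beta$, and from $v_0$ to $v_n$ to lower it. Our settings keep $0\le\beta\le1/8$. So the pivot on such an arc always saturates it and has improvement $\tau$.

Supplies are the constants that give these initial flows. After round $R$, we append sixteen links of size $1/8$ that raise a designated cost dial $\alpha$. Their $\sigma$'s come last.

**Lemma 4.** *Suppose that the improvement of each idle arc is nonincreasing in every dial. Suppose also that its reduced cost contains $\alpha$ with coefficient 1 and exceeds $-2$ at every setting. Assume that:*

*(i) any $r$ of the gradients at 0 of $\varphi_0$ and the costs $f_e$ are independent;*

*(ii) each idle arc has a setting at which its pivot would move at least $1/2$ unit, and at which its improvement in round $i$ falls short of $1+\varphi_0$ by a positive amount $\lesssim\|\psi_i\|$;*

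*(iii) at the start and at its other settings, its improvement tends to a limit less than 1.*

*Then the greedy rule fires the links in order and stops. For $R\ge3$, any algorithm of width $r$ makes $\Omega(R|E|/r)$ expected tests after the first pivot, where $E$ is the set of idle arcs.*

**Proof.** By (ii) and (iii), idle improvements stay below $1+\varphi_0$, and hence below every priority. So the links fire in order, each timer being followed at once by its new arc. The last sixteen links make all idle arcs ineligible.

Let $\varepsilon_\ell$ be the last parameter of round $i$. Given $Q$, apply Lemma 3 to its idle arcs and to the links that it meets. If $Q$ contains an arc that is not idle, also choose the function $\varphi_0$; then no priority changes. If $Q$ contains only idle arcs, subtract the change in $\varphi_0$ from each $\sigma$ in rounds $1,\dots,i$; then no exposed priority changes. In both cases, $e$ is masked through round $i$.

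In $N_{e,\ell}$, consider the setting given by (ii) in round $i+1$. There the improvement of $e$ exceeds $1+\varphi_0+\eta/4$, which exceeds the next priority. Apply Lemma 2 for odd $i\le R-2$, as in Theorem 4. ∎

Our first application has only three dials.

**Theorem 5.** *Algorithms of width at most 3 for the greedy rule in minimum-cost flow need $\Omega(m)$ tests per pivot. So do algorithms of width at most 4 for the greedy rule in generalized flow. Both bounds hold on planar networks.*

**Proof.** Take a spine of length $n$ and two more vertices $o$ and $b$. Place a cost dial $\alpha$ from $o$ to $v_0$ and a cost dial $\alpha'$ from $b$ to $o$. For $1\le j\le n$, add an idle arc $(v_j,b)$ with capacity 2 and multiplier $\mu_j$.

For minimum-cost flow, let $r=3$ and $\mu_j=1$. For generalized flow, let $r=4$ and $\mu_j=\rho_j$, and give $o$ a basic loop as in Section 6. The graph is a wheel with one subdivided spoke, some parallel arcs, and possibly a loop, so it is planar.

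There is one setting, $(\alpha,\alpha',\beta)=(\varphi_1-M/5,\ \varphi_2,\ \varphi_3)$. The $j$th idle arc costs
$$f_j=\frac M5-\varphi_1-\mu_j\varphi_2-\frac{1+\varphi_0}{\rho_j-\varphi_3}.$$
Its reduced cost is $f_j+\alpha+\mu_j\alpha'$. Its pivot is limited by the $j$th spine arc and moves $\rho_j-\beta$ units. (The flow on the loop can only increase, since $\mu_j\le1$.)

Initially the improvement tends to $1-\rho_jM/5$. At the setting in round $i$, it is
$$\Bigl(\frac{1+\varphi_0}{\rho_j-\varphi_3}-\psi_{i,1}-\mu_j\psi_{i,2}\Bigr)(\rho_j-\varphi_3-\psi_{i,3}).$$
These formulas give all hypotheses of Lemma 4 except (i).

The gradient of $f_j$ with respect to $(\varphi_0,\dots,\varphi_3)$ at 0 is
$$-(\rho_j^{-1},\ 1,\ \mu_j,\ \rho_j^{-2}).$$
It contains $r$ distinct powers of $\rho_j$, and $r-1$ of them remain when the coordinate $\varphi_0$ is deleted. A square matrix of distinct powers of distinct positive numbers is nonsingular, by Descartes' rule of signs. This proves (i).

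Each round has $O(1)$ pivots. With $R=n$, there are $\Theta(n)$ arcs and pivots, and $\Omega(n^2)$ tests. ∎

The second statement rules out the approach sketched at the end of [8]. No combination of orthogonal range searching and three-dimensional hulls, on points that each represent one nonbasic arc, gives a sublinear bound for greedy generalized flow.

For wider tests, we return to triples.

**Theorem 6.** *Algorithms of width $r$ for the greedy rule in minimum-cost flow need*

*(a) $\Omega(m^{2/3})$ tests per pivot if $r\le4$;*

*(b) $\Omega(\sqrt m)$ tests per pivot on planar networks if $r\le4$;*

*(c) $\Omega(m^{1/3}/r^{7/3})$ tests per pivot if $r\le m^{1/8}$.*

**Proof.** Use a spine with one arc $(v_0,v_1)$ and $\rho_1=1$. Place cost dials $\alpha$ from $v_1$ to a vertex $g$, $x_a$ from $g$ to each $a\in A$, and $x_b$ from each $b\in B$ to $v_0$. Put $\kappa=M/(20k)$. Setting $c\in C$ is
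$$x_a=\varphi_a,\qquad x_b=\varphi_b,\qquad\alpha=\varphi_c-c\kappa,\qquad\beta=4c\kappa.$$
The idle arc $e=(a,b,c)\in E$ runs from $a$ to $b$. It has a generic capacity $u_e$ strictly between $1-(4c+1)\kappa$ and $1-4c\kappa$, and cost
$$f_e=c\kappa-\varphi_a-\varphi_b-\varphi_c-(1+\varphi_0)/u_e.$$
Its reduced cost is $f_e+\alpha+x_a+x_b$, and its pivot moves $\min(u_e,1-\beta)$ units. At setting $c$ in round $i$, its improvement is $1+\varphi_0-u_e(\psi_{i,a}+\psi_{i,b}+\psi_{i,c})$. This gives (ii).

At setting $c+j$, with the start counted as setting 0, the improvement tends to
$$(1/u_e+j\kappa)\min\bigl(u_e,\ 1-4(c+j)\kappa\bigr).$$
For $j<0$, this is less than 1. For $j>0$, the second factor is less than $u_e-(4j-1)\kappa$, so the product is at most $1-(4j-1)\kappa+j\kappa<1$. This gives (iii). So (1) holds for any $E$ that satisfies (i).

(a) Take $r=4$ and all triples. Any three of the forms $\varphi_a+\varphi_b+\varphi_c$ are independent. Indeed, their coefficient vectors have equal sums, so a dependence would put three vertices of a cube on a line. Hence any three costs together with $\varphi_0$ have independent gradients.

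Four of these forms have at most one dependence up to scale, say with coefficients $\gamma_e$. For generic capacities, $\sum\gamma_e/u_e\ne0$. So any four costs also have independent gradients.

(b) Keep only one vertex of $B$. The network is then series-parallel, and $|E|=k^2$.

(c) A minimal dependent set of $j$ forms $\varphi_a+\varphi_b+\varphi_c$ uses each of its symbols at least twice. It therefore has at most $v=\lfloor3j/2\rfloor$ symbols. If we keep each triple with probability $\pi$, the expected number of such sets is at most
$$\binom{3k}{v}\binom{v^3}{j}\pi^j\le(K k^{3/2}j^{1/2}\pi)^j$$
for an absolute constant $K$. Take $\pi=1/(2Kk^{3/2}r^{1/2})$, and delete one triple from each such set with $j\le r$. We obtain $|E|=m$ with $k=\Theta(m^{2/3}r^{1/3})$, and (1) gives the result. ∎

The first statement of Theorem 5 conflicts with the proof of Theorem 6 in [8], which uses priority queues and planar hulls. That proof treats the residual capacity of a path inside a cluster as fixed until the cluster is rebuilt. But a pivot changes the flow in every cluster that its circuit crosses, and only $O(1)$ clusters are rebuilt. Our flow dial exploits this effect, and Theorem 5 shows that no repair of width 3 exists. One more dimension suffices.

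**Theorem 7.** *The greedy rule for minimum-cost flow can be implemented with width 4 in $O(m^{2/3}\log^4m)$ time per pivot, or $O(\sqrt m\log^4m)$ on planar networks, after $O(m\log^4m)$ preprocessing.*

**Proof.** As in [8, 11], expand the graph to degree three, preserving planarity if present, and partition the tree into $O(k)$ connected clusters of size $O(m/k)$. A cluster with more than one vertex is joined to the rest of the tree by at most two arcs. A swap changes $O(1)$ clusters and takes $O(m/k)$ time.

The *spine* of a cluster is the tree path between its boundary vertices. After a pivot, rebuild the changed clusters and those containing an end of the entering arc. In any other cluster, the circuit uses either no arc or exactly the spine. So one flow offset per cluster records all changes, and we update these offsets in $O(k)$ time.

Group the nonbasic arcs by the ordered pair of clusters that they would send flow between. Keep a structure for each choice of a boundary vertex in each of the two clusters. Arcs within one cluster are grouped by the direction in which their circuits use its spine. Within a structure, we must maximize
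$$(s_e+s)\min(\rho_e,\ \rho_e'+z',\ \rho_e''+z'',\ \rho).$$
Here $s_e$ is the saving per unit on $e$ and inside the two clusters. The capacity $\rho_e$ accounts for $e$ and the arcs off the two spines, and $\rho_e'$ and $\rho_e''$ account for the two spine segments. These four values are fixed between rebuilds. The signed offsets $z',z''$ and the external saving and capacity $s,\rho$ are common to all the arcs. We obtain $s$ and $\rho$ in $O(\log m)$ time by dynamic trees [15]. Terms for empty paths are omitted.

The arcs for which a given term attains the minimum are defined by three inequalities. Each compares a fixed quantity of the arc with a query value. A three-level range tree returns these arcs as $O(\log^3m)$ canonical sets.

On each canonical set, the objective has the form $(s_e+s)(\tilde\rho_e+z)$, where $\tilde\rho_e$ is one of $\rho_e,\rho_e',\rho_e'',0$ and $z$ is common. This is an affine function of the point $(s_e\tilde\rho_e,\ s_e,\ \tilde\rho_e)$. A three-dimensional hull maximizes it in $O(\log m)$ time [6]. We also store the arc of largest $s_e$, to find an eligible arc when the best improvement is zero.

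Rebuilding takes $O((m/k)\log^4m)$ time, and querying all pairs takes $O(k^2\log^4m)$. In a planar network, only $O(k)$ pairs are joined by arcs. Take $k=m^{1/3}$ in general and $k=m^{1/2}$ in the planar case. No test examines more than four arcs. ∎

For greedy generalized flow, we have excluded the method proposed in [8], but not the proposed time bound. Whether tests of width five or more can achieve $O(m^{2/3}\log^{O(1)}m)$ time per pivot remains open.

## Notes

1. Eppstein remarks that sparsification, which would replace $\sqrt m$ by $\sqrt n$ on $n$-vertex graphs, does not seem to apply to these problems. For width at most 3, the proofs of Theorems 1 and 3 confirm this. Taking $R=\lceil k^\gamma\rceil$, for fixed $0<\gamma<1$, gives $n=\Theta(k^{1+\gamma})$ and requires $\Omega(n^{1/(1+\gamma)})$ tests per pivot. The total is still superlinear in $m$.
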